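# Forward Analysis Beyond WSTS: Flattability and Generic Algorithms for the Clover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finkel and Goubault-Larrecq proved that, on an ∞-effective complete WSTS, their **Clover** procedure terminates exactly from the clover-flattable states. We strengthen both implications. First, we remove the well-ordering. With a more general acceleration, assumed computable, the equivalence holds for functional systems on every sober space without an infinite discrete subspace. This includes the completions of all functional WSTS, for which the original procedure can fail. On complete WSTS the two computability assumptions coincide. Second, flattability is necessary for every generic algorithm. Suppose that an algorithm receives a system as a program for its ordering, transitions and accelerations, over an enumeration of its states. If it never errs on finite systems, and halts on all programs for a given system, then that system is clover-flattable. On Noetherian spaces, access to backward operations does not change this. As an application, we show that Petri nets with rational affine registers are clover-flattable for the Zariski topology.

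## 1. Introduction

### Context

A forward analysis of a well-structured transition system (WSTS) looks for a finite description of the *cover*, the set of states that lie below some reachable state. Once limits have been added to the state space, there is a canonical description, the *clover*. It cannot always be computed, so one wants to know exactly when the search for it succeeds.

The main theorem of Finkel and Goubault-Larrecq [FG12, Theorem 5.21] answers this for one procedure and one class of systems. On a complete WSTS whose lub-accelerations are computable, their procedure **Clover** terminates if and only if the system is *clover-flattable*. Informally, this means that the runs in a single language $w_1^*\cdots w_m^*$ already generate the clover. The theorem applies to the completion of a WSTS when its ordering is an $\omega^2$-wqo [FG12, Theorem 5.26].

This leaves two questions. How much of the well-ordering is needed? And could a better procedure, given the same data, terminate on more systems?

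### State of the Art

The link between acceleration and flattening is due to Bardin, Finkel, Leroux and Schnoebelen [BFLS05]. Leroux and Sutre [LS07] carried it over to data-flow analysis. Work after [FG12] has supplied sufficient conditions for termination. Chambart, Finkel and Schmitz [CFS16] showed that one of them, trace boundedness, is decidable for ∞-effective complete deterministic WSTS. Blondin, Finkel and Goubault-Larrecq [BFG20] gave a terminating Karp-Miller algorithm for very-WSTS, under effectiveness assumptions. Both papers keep a well-ordered completion and accelerate along increasing chains.

Coverability has been taken further. Goubault-Larrecq [Gou07] extended backward analysis to Noetherian spaces. Blondin, Finkel and McKenzie [BFM17] decided coverability for effective monotonic systems over orderings without infinite antichains. Neither method computes the clover. We know of no extension of the termination theorem to either setting, and of no result making flattability necessary for arbitrary algorithms.

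In the Zariski topology, clovers are strongest polynomial invariants. Hrushovski, Ouaknine, Pouly and Worrell [HOPW18] computed them for affine programs, building on the group case of Derksen, Jeandel and Koiran [DJK05]. Ait El Manssour, Naraghi, Shirmohammadi and Worrell [ANSW25] added one counter. Their algorithms are specific to matrices.

### Our Contribution

All our systems are functional, as in [FG12].

First, we extend the termination theorem to *finitary* spaces, in which every closed set is the downward closure of a finite set (Section 3). Such a space may have infinite antichains and infinite descending chains. We replace the least upper bound of an increasing orbit by the greatest element of the closure of an arbitrary orbit, when there is one (Section 4). If this *♯-acceleration* is computable, the resulting procedure terminates exactly on the clover-flattable systems. Theorems 5.21 and 5.26 of [FG12] are special cases.

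Second, we prove that no sound generic algorithm does better (Section 5.3). A generic algorithm receives the system as a program for its basic operations, and may inspect that program. If it is correct on finite systems, then for each non-flattable system it diverges on some program for that system. On Noetherian spaces this holds even if the operations of backward analysis are supplied too. This part is new already for complete WSTS. Theorem 5.7, our main result, combines the two parts.

Third, we show that the change of acceleration is necessary. We give a cover-flattable WSTS with two transitions on which **Clover** diverges, and which defeats every sound generic algorithm that is given only lub-accelerations (Corollary 5.9).

Finally, we prove that Petri nets with rational affine registers are clover-flattable (Section 6). These systems are not WSTS. The result extends the flattability of Petri nets [FG12, Corollary 5.27].

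## 2. Preliminaries

### 2.1. Posets, Spaces

In a poset, ${\downarrow}E$ and ${\uparrow}E$ are the downward and upward closures of $E$, and $\operatorname{Max}E$ is its set of maximal elements. An *ideal* is a non-empty, directed, downward-closed set. A *wpo* is a well-founded poset without infinite antichains.

All spaces are $T_0$ and are ordered by specialization: $x\le y$ iff $x\in\operatorname{cl}\{y\}$. Open sets are upward-closed, and ${\downarrow}E$ is closed when $E$ is finite. An open set meets $\operatorname{cl}E$ iff it meets $E$.

A space is *sober* if every irreducible closed set is the closure of a point. It is *Noetherian* if it has no infinite strictly descending chain of closed sets. All subsets of a Noetherian space are compact.

### 2.2. Transition Systems

A *system* $\mathfrak S=(S,F)$ consists of a space $S$ and a finite alphabet $F$. Each letter names a partial map $S\to S$ that is continuous on an open domain. Such maps are monotonic.

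Words act from left to right. For $L\subseteq F^*$ and $E\subseteq S$, let $L(E)$ be the set of all defined values $w(a)$ with $w\in L$ and $a\in E$. Thus $F^*(s)$ is the reachability set of $s$, and $Cover(s)={\downarrow}F^*(s)$. The set $g^*(a)$ is the *orbit* of $a$ under the word $g$.

Continuity gives $w(\operatorname{cl}E)\subseteq\operatorname{cl}w(E)$, and hence

$$y\in\operatorname{cl}L(s)\quad\Longrightarrow\quad \operatorname{cl}L'(y)\subseteq\operatorname{cl}\,(LL')(s).\tag{1}$$

An *ordered system* is a system on a poset whose open sets are all the upward-closed sets. Its transitions are just monotonic maps with upward-closed domains. It is a *functional WSTS* if the poset is a wpo. A *complete WSTS* is a system on a wpo that is a continuous dcpo, with the Scott topology.

A language is *bounded* if it is contained in some $w_1^*\cdots w_m^*$. Bounded languages are closed under finite unions, concatenation, and taking prefixes.

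## 3. Clovers of Finitary Systems

### 3.1. Finitary Systems and Their Clovers

**Definition 3.1 (Finitary, Clover).** A space is *finitary* if each of its closed sets is ${\downarrow}B$ for some finite $B$. A system is finitary if its space is. The *clover* of a state $s_0$ is then the finite set
$$Clover(s_0)=\operatorname{Max}\operatorname{cl}F^*(s_0).$$

A space is finitary iff it is sober and each closed set is a finite union of irreducible closed sets. By a theorem of Goubault-Larrecq and Pouzet [GP17], the second condition holds iff there is no infinite discrete subspace.

Sober Noetherian spaces are therefore finitary. Complete WSTS are Noetherian and finitary, and our clover is theirs [FG12, Section 3.1].

### 3.2. Completions

Let $\mathfrak X=(X,F)$ be an ordered system. Its *completion* $\widehat{\mathfrak X}$ has the ideals of $X$ as states. The closed sets are the sets $\{I\mid I\subseteq E\}$ with $E\subseteq X$ downward-closed. This is the Scott topology of inclusion. A letter $f$ is defined on the ideals $I$ that meet $\operatorname{dom}f$, and maps $I$ to ${\downarrow}f(I)$.

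**Proposition 3.2.** *If $X$ has no infinite antichain, then $\widehat{\mathfrak X}$ is a finitary system. For $x\in X$ and $L\subseteq F^*$,*
$$\operatorname{cl}L({\downarrow}x)=\{I\mid I\subseteq{\downarrow}L(x)\},\tag{2}$$
*where the left side is computed in $\widehat{\mathfrak X}$ from the state ${\downarrow}x$.*

*Proof.* For upward-closed $U$, the set ${\downarrow}f(I)$ meets $U$ iff $I$ meets $f^{-1}(U)$. So the transitions are continuous.

In a poset without infinite antichains, every downward-closed set is a finite union of ideals; see [BFM17] for this classical theorem. An ideal contained in such a union is contained in one of its members. So the space is finitary.

Finally, $w$ maps the state ${\downarrow}x$ to ${\downarrow}w(x)$, which gives (2). ∎

## 4. A More General Acceleration

### 4.1. Motivation

The *lub-acceleration* of [FG12] is defined for $a\in\operatorname{dom}g$. It is $g^\infty(a)=\operatorname{lub}g^*(a)$ if $a<g(a)$, and $g^\infty(a)=g(a)$ otherwise.

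Consider the loop $v:=v+1$, acting on irreducible subvarieties of the line ordered by inclusion. The orbit of $\{0\}$ is an antichain, so lub-accelerations achieve nothing. Yet the closure of this orbit has a greatest element, the whole line.

**Definition 4.1 (♯-Acceleration).** If $\operatorname{cl}g^*(a)={\downarrow}b$, let $g^\sharp(a)=b$. If there is no such $b$, then $g^\sharp(a)$ is undefined.

Suppose that the system is finitary and $a\le g(a)$. The orbit is then a chain, so it lies below one of the finitely many maximal elements of its closure. That element is its least upper bound, since every set ${\downarrow}u$ is closed. Hence $g^\infty(a)$ exists and equals $g^\sharp(a)$.

A finitary system is *effective* if its states have codes on which the ordering and the domains of the transitions are decidable, and the transitions are computable. It is *∞-effective* if, in addition, $g^\infty(a)$ is computable from $g$ and $a$. An effective system is *♯-effective* if, from $g$ and $a$, one can decide whether $g^\sharp(a)$ is defined and compute it when it is. By the previous paragraph, ♯-effective systems are ∞-effective.

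### 4.2. Closures of Orbits

The next lemma takes over the role of [FG12, Lemma 5.19], which uses the well-ordering to find an increasing pair in an orbit. We study the action of $g$ on the maximal elements of the closure instead. Splitting an orbit into arithmetic progressions in this way is familiar in algebraic dynamics; compare [BGT15].

**Lemma 4.2.** *In a finitary system, every element of $\operatorname{Max}\operatorname{cl}g^*(a)$ has the form $g^j(a)$ or $(g^p)^\sharp(g^j(a))$, with $j\ge0$ and $p\ge1$.*

*Proof.* Let $Z=\operatorname{cl}g^*(a)$ and $B=\operatorname{Max}Z$. We have $g(Z)\subseteq Z$. The closed set ${\downarrow}(\{a\}\cup g(B))$ contains the orbit and is contained in $Z$, so it equals $Z$. Hence $B\subseteq\{a\}\cup g(B)$.

Let $B'=B\setminus g^*(a)$. Each element of $B'$ is the image under $g$ of an element of $B$, which cannot lie on the orbit. So $B'\subseteq g(B')$. As $B'$ is finite, $g$ is defined on all of $B'$ and permutes it. Choose $p\ge1$ such that $g^p$ fixes $B'$ pointwise.

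Let $b\in B'$. The orbit is the union of the sets $O_i=(g^p)^*(g^i(a))$ for $i<p$, so $b\in\operatorname{cl}O_i$ for some $i$. The open set $S\setminus{\downarrow}(B\setminus\{b\})$ contains $b$, and therefore contains some $y=g^j(a)\in O_i$. Since $y\in{\downarrow}B$, we get $y\le b$. Since $g^p(b)=b$, we get $(g^p)^*(y)\subseteq{\downarrow}b$.

Only finitely many elements of $O_i$ lie outside $(g^p)^*(y)$. None of them is above $b$, because $b$ is maximal in $Z$ and is not on the orbit. Thus $b\in\operatorname{cl}\,(g^p)^*(y)$, and $b=(g^p)^\sharp(y)$. ∎

When $S$ itself has no infinite antichain, a small variation of the argument in [FG12] shows that lub-accelerations suffice.

**Lemma 4.3.** *In a finitary system, suppose that $g^*(a)$ contains no infinite antichain. Then every element of $\operatorname{Max}\operatorname{cl}g^*(a)$ is obtained from $a$ by at most two lub-accelerations of powers of $g$. If the system is ∞-effective, this set is computable from $g$ and $a$.*

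*In particular, ∞-effectiveness and ♯-effectiveness coincide when $S$ has no infinite antichain.*

*Proof.* Compute $a_n=g^n(a)$ up to the first $m$ such that $a_m$ is undefined or comparable with an earlier $a_k$. The states $a_0,\dots,a_{m-1}$ are pairwise incomparable, so $a_j=(g^j)^\infty(a)$ for $j<m$.

If $a_m$ is undefined or $a_m\le a_k$, then ${\downarrow}\{a_0,\dots,a_{m-1}\}$ is invariant under $g$, and is the closure of the orbit.

Otherwise let $p=m-k$. Then $a_j\le g^p(a_j)$ for $k\le j<m$, and the closure of the orbit is
$${\downarrow}\bigl(\{a_j\mid j<k\}\cup\{(g^p)^\infty(a_j)\mid k\le j<m\}\bigr).\qquad∎$$

### 4.3. The Rado Structure

Rado's wpo is $X_R=\{(m,n)\in\mathbb N^2\mid m<n\}$. Here $(m,n)\le(m',n')$ iff either $m=m'$ and $n\le n'$, or $n<m'$. As in [FG12], a wpo is an *$\omega^2$-wqo* if it contains no copy of $X_R$.

By [FG12, Lemma 4.1], the non-principal ideals of $X_R$ are $\omega=X_R$ and the pairwise incomparable ideals $\omega_i={\downarrow}\{(i,n)\mid n>i\}$.

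Let $\mathfrak R$ be the system on $X_R$ with initial state $x_0=(0,1)$ and transitions
$$f(m,n)=(0,n+1),\qquad g(m,n)=\begin{cases}(m+1,n-1)&\text{if }n\ge m+3,\\(m-1,m)&\text{if }n\le m+2\text{ and }m\ge1.\end{cases}$$

**Proposition 4.4.** *The system $\mathfrak R$ is a functional WSTS, and ${\downarrow}(f^*g^*)(x_0)=X_R$. Its completion is ♯-effective. No transition or lub-acceleration leads from an ideal other than $\omega$ to $\omega$.*

*Proof.* The second coordinate is monotonic on $X_R$, so $f$ is monotonic. The map $g$ is undefined only on the downward-closed set $\{(0,1),(0,2)\}$.

For fixed $m$, the map $g$ is monotonic in $n$, because $(m-1,m)$ is below every point with first coordinate $m+1$. If $n<m'$, the second coordinate of $g(m,n)$ is at most $n-1$, and the first coordinate of $g(m',n')$ is at least $m'-1$. So $g(m,n)\le g(m',n')$, and $g$ is monotonic.

The word $f^{2k}g^k$ maps $x_0$ to $(k,k+1)$, and these points are cofinal in $X_R$.

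In the completion, $f$ takes all its values below $\omega_0$. Moreover $f(\omega_i)=f(\omega)=\omega_0$, $g(\omega_i)=\omega_{i+1}$ and $g(\omega)=\omega$. We consider the two kinds of non-empty words.

*Case $w=g^k$.* Since $g$ strictly decreases the second coordinate, principal ideals have finite orbits, and $a<w(a)$ holds for no ideal $a$. Thus $w^\infty=w$, which maps only $\omega$ to $\omega$. Also $w^\sharp(\omega_i)=w^\sharp(\omega)=\omega$.

*Case $w=ufg^k$.* All values of $w$ and $w^\infty$ are below $\omega_k$. If $a<w(a)$, then $a$ is principal, and its iterates either become constant or reach a point $(k,n)$ with $n\ge3|w|+3$. From such a point only the first clause of $g$ is used. Hence $w(k,n)=(k,n+\Delta)$, where $\Delta$ is the number of letters $f$ in $w$ minus the number of letters $g$. The limit is $\omega_k$ if $\Delta>0$, and $(k,n)$ otherwise. So $w^\infty$ is computable, uniformly in $w$.

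Every orbit of this $w$ lies, after one step, below $\omega_k$, where there is no infinite antichain. So Lemma 4.3 computes $w^\sharp$. ∎

## 5. A Karp-Miller Procedure for Finitary Systems

We change one line of the procedure of [FG12].

> **Procedure Clover$^\sharp$**$(s_0)$:
> 1. $A\leftarrow\{s_0\}$;
> 2. **while** $F(A)\not\subseteq{\downarrow}A$ **do**
>    - (a) choose fairly $(g,a)\in F^*\times A$ with $a\in\operatorname{dom}g$;
>    - (b) add $g(a)$ to $A$, and add $g^\sharp(a)$ if it is defined;
> 3. **return** $\operatorname{Max}A$.

The original procedure **Clover** adds $g^\infty(a)$ at line (b). Fairness means that, in an infinite execution, every pair that becomes available is eventually chosen. The results below hold for every fair schedule.

### 5.1. Clover-Flattable Systems

We use the definitions of [FG12], read for arbitrary spaces. A *flattening* of $\mathfrak S$ consists of:

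- a system $(S_1,F_1)$ and a state $s_1$ from which the fireable words form a bounded language;
- a continuous map $\varphi:S_1\to S$ and a map $\varphi:F_1\to F$, such that $\varphi(f)(\varphi(s))=\varphi(f(s))$ whenever $f(s)$ is defined.

The pair $(\mathfrak S,s_0)$ is *weakly clover-flattable* if some flattening satisfies
$$\varphi(s_1)\le s_0\qquad\text{and}\qquad\operatorname{cl}F^*(s_0)\subseteq\operatorname{cl}\varphi(\operatorname{cl}F_1^*(s_1)).$$
It is *clover-flattable* if both relations can be made equalities. It is *strongly clover-flattable* if this can be done with the product of $\mathfrak S$ and a deterministic automaton for the prefixes of some $w_1^*\cdots w_m^*$. Here all states of the automaton are final, and $\varphi$ is the first projection.

For ordered systems, these are the three notions of *cover-flattability* of [FG12].

**Lemma 5.1.** *For any system, each of the three notions is equivalent to the existence of a bounded language $L$ with $\operatorname{cl}L(s_0)=\operatorname{cl}F^*(s_0)$.*

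*Proof.* Given a weak flattening, let $L$ be the image under $\varphi$ of the words fireable from $s_1$. It is bounded. For each such word $u$,
$$\varphi(u(s_1))=\varphi(u)(\varphi(s_1))\le\varphi(u)(s_0).$$
By continuity, $\varphi(\operatorname{cl}F_1^*(s_1))\subseteq\operatorname{cl}L(s_0)$. So $L$ is as required.

Conversely, let $L\subseteq w_1^*\cdots w_m^*$ be as in the statement, and form the product with the automaton of prefixes. Its reachability set projects onto a set between $L(s_0)$ and $F^*(s_0)$. The projection is continuous, so this is a strong flattening. The implications from strong to plain to weak are immediate. ∎

For a complete WSTS, [FG12] also requires the flattening to be complete. Products with automata are complete, so this makes no difference. We shall say *flattable* for all these notions.

Define
$$K(s_0)=\bigcup_{L\text{ bounded}}\operatorname{cl}L(s_0).$$

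**Lemma 5.2.** *In a finitary system, $K(s_0)$ is a downward-closed subset of $\operatorname{cl}F^*(s_0)$ containing $s_0$. It is closed under transitions and under both accelerations. It contains $Clover(s_0)$ iff $(\mathfrak S,s_0)$ is flattable.*

*Proof.* The states $g(a)$, $g^\infty(a)$ and $g^\sharp(a)$ lie in $\operatorname{cl}g^*(a)$, so (1) gives the closure properties. The last claim follows from Lemma 5.1, because the clover is finite and finite unions of bounded languages are bounded. ∎

### 5.2. Correctness and Termination

Here $\mathfrak S$ is finitary, and the acceleration used by the procedure is computable.

**Proposition 5.3.** *If either procedure terminates, it returns $Clover(s_0)$, and $(\mathfrak S,s_0)$ is flattable. Conversely, if $(\mathfrak S,s_0)$ is flattable, then* **Clover**$^\sharp$ *terminates. So does* **Clover** *if $S$ has no infinite antichain.*

*Proof.* By Lemma 5.2, $A\subseteq K(s_0)$ throughout. On termination, ${\downarrow}A$ is closed, invariant under $F$, and contains $s_0$. Hence
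$$\operatorname{cl}F^*(s_0)\subseteq{\downarrow}A\subseteq K(s_0)\subseteq\operatorname{cl}F^*(s_0),$$
which proves the first claim.

Now let $L=w_1^*\cdots w_m^*$ be as in Lemma 5.1. Suppose that a fair execution is infinite, and let $A_\infty$ be the union of the values of $A$. By fairness and Lemma 4.2 (Lemma 4.3 for **Clover**),
$$\operatorname{Max}\operatorname{cl}g^*(a)\subseteq A_\infty\qquad\text{for all }a\in A_\infty,\ g\in F^*.$$

Let $C_0=\{s_0\}$ and $C_i=\bigcup_{a\in C_{i-1}}\operatorname{Max}\operatorname{cl}w_i^*(a)$. By induction and monotonicity, $C_i$ is a finite subset of $A_\infty$, and $(w_1^*\cdots w_i^*)(s_0)\subseteq{\downarrow}C_i$.

At some stage $A$ contains $C_m$. Then $F(A)\subseteq\operatorname{cl}F^*(s_0)=\operatorname{cl}L(s_0)\subseteq{\downarrow}A$, and the loop exits. This is a contradiction. ∎

### 5.3. Generic Algorithms

A *presentation* of $(\mathfrak S,s_0)$ is a surjection $r:\mathbb N\to S$ with $r(0)=s_0$. Any coding whose set of codes is recursively enumerable can be renumbered into one.

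An *interface* is a set of questions about coded states. We consider three.

- The *∞-interface* asks whether $a\le b$, and asks for $f(a)$ and $g^\infty(a)$, where $f\in F$ and $g\in F^*$. An answer may be "undefined".
- The *♯-interface* is the same, with $g^\sharp(a)$ in place of $g^\infty(a)$.
- The *two-way interface* extends the ♯-interface. It also asks for the maximal elements of the closed sets
$$S,\qquad{\downarrow}a\cap{\downarrow}b,\qquad S\setminus f^{-1}(S\setminus{\downarrow}B)\quad(B\text{ finite}).$$

If open sets are represented by their complements, the two-way interface provides their unions, intersections, inclusion tests and predecessors. These are the operations of backward analysis.

States in answers are given by their least codes. A *program for $r$* is an index of the function that maps each question of the interface, coded as a natural number, to its answer.

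A *generic algorithm* takes $F$ and such a program as input, and may output a finite list of codes. It is *finitely sound* if, whenever it halts on a program for a presentation of a finite system, its output lists the clover of the initial state. Finite systems are complete WSTS, so this is a weak requirement.

We shall show that finitely many answers about a non-flattable system never certify its clover. We need one auxiliary fact.

**Lemma 5.4.** *Let $D$ be a finite subset of a Noetherian finitary space. There is a finite set $\bar D$, with $D\subseteq\bar D\subseteq{\downarrow}D$, such that ${\uparrow}x\cap\bar D$ has a least element for every $x\in{\downarrow}D$.*

*Proof.* We use well-founded induction on the closed set ${\downarrow}D$. The empty case is trivial. Otherwise pick $m\in\operatorname{Max}D$, and let
$$D_1=(D\setminus\{m\})\cup\bigcup_{d\in D\setminus\{m\}}\operatorname{Max}({\downarrow}m\cap{\downarrow}d).$$
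Then ${\downarrow}D_1={\downarrow}(D\setminus\{m\})$ is strictly smaller than ${\downarrow}D$. Take $\bar D=\bar D_1\cup\{m\}$, and let $x\in{\downarrow}D$.

If $x\notin{\downarrow}D_1$, the required element is $m$. Otherwise let $e$ be the least element of $\bar D_1$ above $x$. If $x\le m$, some element of $D_1$ lies between $x$ and $m$, so $e\le m$. Thus $e$ is the required element. ∎

The next lemma imitates finitely many answers inside a finite system. Each accelerated loop is followed until the states under consideration can no longer distinguish it from its limit, and is then made to jump to that limit. The difficulty is to keep the transitions functional and monotonic without making further limits coverable.

**Lemma 5.5 (Finite Imitation).** *Let $\mathfrak S$ be finitary. Let $K$ be downward-closed, with $s_0\in K$ and $F(K)\subseteq K$. Let $D_0$ be a finite set of states containing $s_0$, and let $\Pi\subseteq F^*\times D_0$ be finite. Assume that*
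$$\operatorname{cl}g^*(y)\subseteq K\qquad\text{whenever }(g,a)\in\Pi\text{ and }y\in g^*(a)\cap K.\tag{3}$$
*Then there are a finite system $S'$ with transitions $f'$ for $f\in F$, a finite set $D$ with $D_0\subseteq D\subseteq S$, and an order embedding $\iota:D\to S'$, such that:*

- *(a) for $a\in D_0$, $f'(\iota(a))$ is defined iff $f(a)$ is, and then equals $\iota(f(a))$;*
- *(b) for $(g,a)\in\Pi$, $\operatorname{Max}g'^*(\iota(a))=\iota(\operatorname{Max}\operatorname{cl}g^*(a))$;*
- *(c) if $d\in D$ and $\iota(d)\in Cover(\iota(s_0))$, then $d\in K$.*

*If $S$ is Noetherian, one can also obtain a map $\rho:S'\to S$ such that:*

- *(d) for all $B\subseteq D$ and $f\in F$, we have ${\downarrow}\iota(B)=\rho^{-1}({\downarrow}B)$ and $f'^{-1}(S'\setminus{\downarrow}\iota(B))=\rho^{-1}(f^{-1}(S\setminus{\downarrow}B))$.*

*Proof.* For $(g,a)\in\Pi$, let $B_{g,a}=\operatorname{Max}\operatorname{cl}g^*(a)$. Enlarge $D_0$ by each $b\in B_{g,a}$, and by the states visited when reading $g$ once from $b$, as far as that run is defined. Let $D$ be any finite set containing $D_0\cup F(D_0)$.

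*Step 1: a finite graph.* We build an $F$-labelled graph on a finite set $P\supseteq D$, with a map $\pi:P\to S$ that is the identity on $D$. Start with the edges $a\xrightarrow{f}f(a)$ for $a\in D_0\cap\operatorname{dom}f$.

Next, take $(g,a)\in\Pi$ and $b\in B_{g,a}\setminus\{a\}$. The open set
$$U_b=S\setminus{\downarrow}\{d\in D\mid b\not\le d\}$$
contains $b$, so it meets the orbit. It does not contain $a$, since $b\not\le a$. Let $y=g^n(a)$ be the first element of the orbit in $U_b$. No earlier element is above $b$, because $U_b$ is upward-closed. Hence $b\in\operatorname{cl}g^*(y)$.

Add a path labelled $g^n$ from $a$ to $b$, with fresh inner vertices. Let $\pi$ map these vertices to the corresponding states of the run from $a$ to $y$. Do this for all such $g$, $a$ and $b$.

Every edge $p\xrightarrow{f}q$ now satisfies $\pi(p)\in\operatorname{dom}f$, as well as:

- (E1) for $d\in D$, if $f(\pi(p))\le d$ then $\pi(q)\le d$;
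- (E2) if $\pi(p)\in K$ then $\pi(q)\in K$.

Indeed, $\pi(q)=f(\pi(p))$ except on the last edge of an added path. There $f(\pi(p))=y$ and $q=b$. Then (E1) holds because $y\in U_b$, and (E2) follows from (3).

*Step 2: a subset construction.* For $d\in D$, let $P_d=\{p\in P\mid\pi(p)\le d\}$. Since $d\in P_d$, we have $P_d\subseteq P_e$ iff $d\le e$. Put $[q]=P_q$ for $q\in D$, and $[q]=\{q\}$ for fresh $q$. For $Y\subseteq P$, let
$$\tilde f(Y)=\bigcup\{[q]\mid p\in Y,\ p\xrightarrow{f}q\}.$$
By (E1), for $d,e\in D$,
$$d\in\operatorname{dom}f\text{ and }f(d)\le e\quad\Longrightarrow\quad\tilde f(P_d)\subseteq P_e.\tag{4}$$

Let $S'$ consist of the non-empty subsets of $P$, ordered by inclusion. Let $f'(Y)=\tilde f(Y)$, defined when this set is non-empty. The map $f'$ is monotonic and has an upward-closed domain. Let $\iota(d)=P_d$.

For (a), suppose first that $a\notin\operatorname{dom}f$. As $\operatorname{dom}f$ is upward-closed, no vertex of $P_a$ has an outgoing $f$-edge. If $a\in\operatorname{dom}f$, then (4) and the edge $a\xrightarrow{f}f(a)$ give $\tilde f(P_a)=P_{f(a)}$.

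For (b), write $B=B_{g,a}$. We have $g(B)\subseteq{\downarrow}B$. By (a) and the enlargement of $D_0$, the set ${\downarrow}\iota(B)$ is invariant under $g'$. It contains $\iota(a)$, hence the whole orbit of $\iota(a)$.

Conversely, each $\iota(b)$ with $b\in B$ is below an element of that orbit. This is trivial if $b=a$. Otherwise, following the added path gives $P_b\subseteq g'^n(P_a)$. Since $\iota(B)$ is an antichain, (b) follows.

For (c), note that $P_{s_0}\subseteq\pi^{-1}(K)$. By (E2), and because $K$ is downward-closed, every set reachable from $P_{s_0}$ is contained in $\pi^{-1}(K)$. If such a set contains $P_d$, then $d\in K$.

*Step 3: the Noetherian case.* Use Lemma 5.4 to choose $D\supseteq D_0\cup F(D_0)\cup\operatorname{Max}S$ such that every $x\in S$ has a least element $\gamma(x)$ of $D$ above it. The map $\gamma$ is monotonic. Build the graph for this $D$, and now take
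$$S'=\{(Y,x)\mid x\in D,\ Y\subseteq P_x\},$$
ordered componentwise. Define
$$f'(Y,x)=(\tilde f(Y),\gamma(f(x)))\ \text{ for }x\in\operatorname{dom}f,\qquad\iota(d)=(P_d,d),\qquad\rho(Y,x)=x.$$
By (4), $f'$ takes its values in $S'$.

The proofs of (a), (c) and the first half of (b) are unchanged. For the second half of (b), an added path can still be followed: if $p\in Y\subseteq P_x$ has an outgoing $f$-edge, then $x\in\operatorname{dom}f$. At the end of the path we have $P_b\subseteq Y\subseteq P_x$, so $\iota(b)\le(Y,x)$.

Finally, for $d\in D$, we have $(Y,x)\le\iota(d)$ iff $x\le d$, and $\gamma(f(x))\le d$ iff $f(x)\le d$. This gives (d). ∎

We pass from finitely many answers to whole programs by the recursion theorem, in the manner of the Rice-Shapiro and Kreisel-Lacombe-Shoenfield theorems [Rog67].

**Proposition 5.6.** *Let $r$ be a presentation of a finitary $(\mathfrak S,s_0)$. Fix one of the three interfaces, and assume that its answers are computable for $r$. For the two-way interface, assume also that $S$ is Noetherian.*

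*Let $K$ be a downward-closed set containing $s_0$, closed under transitions and under the acceleration of the interface. If $Clover(s_0)\not\subseteq K$, then every finitely sound generic algorithm diverges on some program for $r$.*

*Proof.* We first prove a claim. *For every finite set of questions and every finite list $O$ of codes, some finite system has an eventually constant presentation $r'$ that answers these questions as $r$ does, and for which $r'(O)$ is not the clover.*

Let $N$ bound the codes occurring in the questions, in their answers and in $O$. Put $r(0),\dots,r(N)$ into $D_0$.

For each question $g^\sharp(a)$, put $(g,a)$ into $\Pi$. Condition (3) holds by Lemma 4.2.

For each question $g^\infty(a)$, put the run of $g$ from $a$ into $D_0$, and put $(g,a)$ into $\Pi$ if $a<g(a)$. Condition (3) holds here too. Indeed, if $y\in g^*(a)\cap K$, then $a\le y$. So $a\in K$, and $\operatorname{cl}g^*(y)\subseteq{\downarrow}g^\infty(a)\subseteq K$.

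Apply Lemma 5.5. Let $r'(i)=\iota(r(i))$ for $i\le N$, and extend $r'$ to an eventually constant surjection onto $S'$. The answers are preserved by (a), (b), (d) and the fact that $\iota$ is an order embedding.

Suppose that $r'(O)$ were the clover of $\iota(s_0)$. By (c), $r(O)\subseteq K$. By (a), the closed set ${\downarrow}r(O)$ is invariant under $F$, and it contains $s_0$. Then $Clover(s_0)\subseteq{\downarrow}r(O)\subseteq K$, contrary to assumption. This proves the claim.

Let $M$ be finitely sound. By the recursion theorem, there is a program $e$ that treats question number $q$ as follows. It runs $M$ on $e$ for $q$ steps.

- If $M$ has not halted, $e$ gives the correct answer for $r$.
- If $M$ has halted at step $T\le q$ with output $O$, then $e$ searches for the first finite system and presentation $r'$ satisfying the claim for $O$ and the questions below $T$. It gives the correct answer for $r'$.

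The candidates in this search can be enumerated and tested effectively, and one exists by the claim.

If $M$ halted on $e$, then $e$ would be a program for $r'$, and the output of $M$ would be wrong. So $M$ diverges on $e$, and therefore $e$ is a program for $r$. ∎

An algorithm that uses the interface only as an oracle behaves identically on all programs for $r$. For such an algorithm, the conclusion is simply that it diverges on $r$.

We can now assemble our results.

**Theorem 5.7 (Main Theorem).** *Let $\mathfrak S$ be a ♯-effective finitary system and $s_0$ a state. The following are equivalent:*

1. *$(\mathfrak S,s_0)$ is clover-flattable (equivalently, weakly or strongly so);*
2. **Clover**$^\sharp(s_0)$ *terminates, in which case it returns the clover.*

*If $r$ is a presentation of $(\mathfrak S,s_0)$ whose ♯-interface is computable, they are equivalent to:*

3. *some finitely sound generic algorithm for the ♯-interface halts on every program for $r$.*

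*If moreover $S$ is Noetherian and the two-way interface of $r$ is computable, they are equivalent to:*

4. *some finitely sound generic algorithm for the two-way interface halts on every program for $r$.*

*If $S$ has no infinite antichain, in particular if $\mathfrak S$ is a complete WSTS, then ♯-effectiveness is the same as ∞-effectiveness, and statements 1 and 2 are equivalent to:*

5. **Clover**$(s_0)$ *terminates.*

*Proof.* Lemma 5.1 and Proposition 5.3 give the equivalence of 1 and 2. Together with Lemma 4.3, they give the last part.

With a fixed computable fair schedule, **Clover**$^\sharp$ is a generic algorithm, and it is finitely sound by Proposition 5.3. So 1 implies 3 and 4.

If 1 fails, then by Lemma 5.2 we can apply Proposition 5.6 with $K=K(s_0)$. So 3 and 4 fail. ∎

Statements 3 and 4 concern algorithms that receive the system through an interface. They do not restrict an algorithm that is given, say, the arcs of a reset Petri net and need only be correct on such nets.

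### 5.4. Cover-Flattability

**Theorem 5.8.** *Let $\mathfrak X$ be an ordered system without infinite antichains, for instance any functional WSTS. Assume that $\widehat{\mathfrak X}$ is ♯-effective. Then $(\mathfrak X,x_0)$ is (weakly, strongly) cover-flattable iff* **Clover**$^\sharp$ *terminates on $\widehat{\mathfrak X}$ from ${\downarrow}x_0$. In that case, the union of the ideals returned is $Cover(x_0)$.*

*Proof.* By (2), a bounded language satisfies the condition of Lemma 5.1 for $(\mathfrak X,x_0)$ iff it does for $(\widehat{\mathfrak X},{\downarrow}x_0)$. Apply Proposition 3.2 and Theorem 5.7. ∎

No larger class of posets closed under subposets admits such a theorem. Indeed, on an infinite antichain $\{x_0,x_1,\dots\}$, the single transition $x_n\mapsto x_{n+1}$ is flat, and the cover of $x_0$ is not a finite union of ideals.

Nor can one keep the original acceleration.

**Corollary 5.9.** *The WSTS $(\mathfrak R,x_0)$ is cover-flattable and its completion is ∞-effective, but* **Clover** *diverges on it. For each ∞-effective presentation of this completion, every finitely sound generic algorithm for the ∞-interface diverges on some program. On the other hand,* **Clover**$^\sharp$ *terminates.*

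*Proof.* By Proposition 4.4, the system is cover-flattable, its clover is $\{\omega\}$, and **Clover** never produces $\omega$. Proposition 5.6 applies with $K$ the set of all ideals other than $\omega$. The last claim follows from Theorem 5.8. ∎

Together with [FG12, Theorem 5.26], this determines the scope of the original procedure. Among wpos, the $\omega^2$-wqos form the largest class closed under subposets on which cover-flattability forces **Clover** to terminate.

## 6. Application: Petri Nets with Affine Registers

A *Petri net with affine registers* has $k$ places and $d\ge1$ registers. Each transition acts on the places as usual, and applies a rational affine map to the registers. Registers are never tested. Affine programs are the case where the places encode a finite control graph.

After adding a register that holds $1$, we may assume that a word $w$ acts on row vectors by $v\mapsto v\mu(w)$, for a morphism $\mu:F^*\to M_d(\mathbb Q)$.

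The state space is $S=\mathbb N_\omega^k\times\operatorname{Spec}\mathbb Q[X_1,\dots,X_d]$, where $\mathbb N_\omega=\mathbb N\cup\{\omega\}$. We view a state as a pair $(x,V)$, where $V\subseteq\mathbb C^d$ is a variety defined and irreducible over $\mathbb Q$. A word $w$ maps it to $(w(x),\overline{V\mu(w)})$, where the bar denotes Zariski closure. The basic open sets are
$${\uparrow}m\times\{V\mid P\text{ does not vanish identically on }V\},\tag{5}$$
with $m\in\mathbb N^k$ and $P$ a rational polynomial. The transitions are continuous.

Finite products of sober Noetherian spaces are sober and Noetherian (see [Gou07]), so $S$ is finitary. It has infinite antichains.

**Theorem 6.1.** *Every Petri net with affine registers defines a ♯-effective system that is clover-flattable from every state. Hence* **Clover**$^\sharp$ *always terminates on it.*

The proof occupies the rest of this section. Induction on rank and the use of exterior powers come from [HOPW18]. Pumping a stable factor to raise a counter comes from [ANSW25]. What we add is that a single bounded language suffices.

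### 6.1. Stable Matrices

A matrix $s$ of rank $r$ is *stable* if $s^2$ has rank $r$. Write $s=AB$, with $A$ of size $d\times r$ and $B$ of size $r\times d$. Stability means that $BA$ is invertible. In that case
$$H_s=\{AhB\mid h\in GL_r(\mathbb C)\}$$
is a group. It consists of the matrices with the same row and column spaces as $s$. The map $AhB\mapsto hBA$ is an isomorphism onto $GL_r(\mathbb C)$, and can be taken rational when $s$ is.

A non-empty closed subsemigroup of $GL_r(\mathbb C)$ is a subgroup [DJK05]. So every stable $s$ satisfies
$$s\in\overline{\{s^j\mid j>n\}}\qquad\text{for all }n.\tag{6}$$

For fixed $r\ge1$, write $\Lambda x$ for the $r$-th exterior power of $x$. It is multiplicative, and vanishes iff $x$ has rank below $r$. If $x$ has rank $r$, then $\Lambda x=\alpha_x\beta_x$ for a non-zero column $\alpha_x$ and a non-zero row $\beta_x$, of length at most $2^d$.

For $x,y$ of rank $r$, the product $xcy$ therefore has rank $r$ iff $\beta_x(\Lambda c)\alpha_y\ne0$. If all $x_i$ have rank $r$, it follows that
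$$x_1c_1x_2\cdots c_{p-1}x_p\text{ has rank }r\iff\text{every }x_ic_ix_{i+1}\text{ has rank }r.\tag{7}$$

The following pumping lemma goes back to Jacob [Jac80].

**Lemma 6.2.** *There is $N=N(d)$ such that any sequence of $N$ matrices of size $d$ has a non-empty block of consecutive terms whose product is stable.*

*Proof.* For large $N$, Ramsey's theorem gives $2^d+2$ adjacent blocks, with products $x_1,x_2,\dots$, such that all products $x_i\cdots x_j$ have the same rank $r$. If $r=0$, we are done.

Otherwise $\beta_{x_i}\alpha_{x_{i+1}}\ne0$, and $x_i\cdots x_j$ is stable iff $\beta_{x_j}\alpha_{x_i}\ne0$. Suppose that no such product is stable. Then the square matrix $(\beta_{x_j}\alpha_{x_{i+1}})_{i,j\le2^d+1}$ is triangular with non-zero diagonal. But its rank is at most $2^d$. ∎

### 6.2. Flattening Matrix Monoids

**Proposition 6.3.** *Let $\mu:F^*\to M_d(\mathbb Q)$ be a morphism and $R\subseteq F^*$ a regular language. There is a bounded $L\subseteq R$ with $\overline{\mu(L)}=\overline{\mu(R)}$.*

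*Proof.* It suffices to treat $R=F^*$. Indeed, let $\nu(w)$ be the transition matrix of $w$ in a deterministic automaton for $R$, and let $L$ work for $\mu\oplus\nu$ and $F^*$. Since $\nu$ has finite image, each $\mu(w)$ lies in the closure of $\{\mu(u)\mid u\in L,\ \nu(u)=\nu(w)\}$. So $L\cap R$ works for $R$.

Let $\Gamma=\mu(F^*)$. Call a set of matrices *tame* if it lies in $\overline{\mu(L)}$ for some bounded $L$. Finite subsets of $\Gamma$ are tame. Subsets, closures, finite unions and finite products of tame sets are tame. We must show that $\Gamma$ is tame.

*Step 1: for stable $s\in\Gamma$ of rank $r\ge1$, the closure $G_s$ of $\Gamma\cap H_s$ in $H_s$ is a tame group.*

It is a closed subsemigroup, hence a group. Identify $H_s$ with $GL_r(\mathbb C)$. Let $m$ be a common multiple of the orders of all roots of unity of degree at most $r!$ over $\mathbb Q$.

Let $\gamma\in\Gamma\cap H_s$. Its eigenvalues lie in a number field of degree at most $r!$, so their $m$-th powers generate a torsion-free group $\Theta$. Every polynomial in the entries of $\gamma^{mn}$ is, as a function of $n$, a finite sum $\sum_{\lambda\in\Theta}p_\lambda(n)\lambda^n$ with polynomial coefficients. Such expressions are unique, so they form a ring isomorphic to the integral domain $\mathbb C[t][\Theta]$. Hence the closure $T_\gamma$ of $\{\gamma^{mn}\mid n\ge1\}$ in $H_s$ is irreducible. It is also a tame subgroup.

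Choose a product $T_{\gamma_1}\cdots T_{\gamma_p}$ whose closure $Z$ in $H_s$ has maximal dimension. Then $Z$ is tame, irreducible, and contains the identity. For every $\gamma$, the closure of $ZT_\gamma$ is irreducible and contains $Z$, so it equals $Z$. Thus $\gamma^m\in Z$, and by density $h^m\in Z$ for all $h\in G_s$.

On the identity component $G_s^\circ$, the map $h\mapsto h^m$ is dominant, since its differential at the identity is multiplication by $m$. So $G_s^\circ\subseteq Z$. Each of the finitely many cosets of $G_s^\circ$ is open in $G_s$, and so meets $\Gamma$. Hence $G_s$ is tame.

*Step 2: induction on the rank.*

Let $\Gamma_r$ be the set of matrices of rank $r$ in $\mu(F^+)$. The set $\Gamma_0$ is finite. We prove by descending induction that $\Gamma_r$ is tame for $r\ge1$. By the induction hypothesis, the sets
$$\Gamma'=\{I\}\cup\bigcup_{j>r}\Gamma_j,\qquad U=\bigl(\Gamma'\mu(F)\cup\mu(F)\Gamma'\bigr)\cap\Gamma_r$$
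are tame.

Take a word for $x\in\Gamma_r$, and repeatedly remove its shortest non-empty prefix of rank $r$. This gives
$$x=u_1\cdots u_p\gamma,\qquad p\ge1,\quad u_i\in U,\quad\gamma\in\Gamma'.\tag{8}$$
In particular $x\in U\Gamma$. Symmetrically, $x\in\Gamma U$.

Call $z\in\Gamma_r$ *recurrent* if $zcz$ has rank $r$ for some $c\in\Gamma$.

*Step 3: the set $Rec$ of recurrent elements is tame.*

Fix such $z$ and $c$, and let $s=zc$. By (7), $s$ is stable of rank $r$, and $z$ belongs to
$$O=\{x\in\Gamma_r\mid sxcs\text{ has rank }r\}.$$
This set is open in $\Gamma_r$. By compactness, finitely many such sets cover $Rec$. So it suffices to show that $O$ is tame.

Compactness also gives a finite $E\subseteq\Gamma$ with the following property. For $u\in U$, if $uas$ has rank $r$ for some $a\in\Gamma$, then it does for some $a\in E$; and likewise for $sau$.

Let $x\in O$. Write $x=ux'=x''u'$, with $u,u'\in U$ and $x',x''\in\Gamma$. Both $ux'cs$ and $sx''u'$ have rank $r$. Choose $a,b\in E$ such that $uas$ and $sbu'$ have rank $r$.

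The matrix $uas$ has the column space of $x$ and the row space of $s$. The matrix $sbu'$ has the column space of $s$ and the row space of $x$. With $s=AB$ as above, we can therefore write
$$uas=A'B,\qquad sbu'=AB',\qquad x=A'yB'\quad\text{with }y\in GL_r(\mathbb C).$$
Then $h=A(BA)^{-1}y(BA)^{-1}B$ lies in $H_s$, and $x=(uas)\,h\,(sbu')$. Consequently
$$(suas)\,h\,(sbu'cs)=sxcs.$$
The right side has rank $r$, so both parenthesized factors do. These three matrices lie in $\Gamma\cap H_s$. Since $G_s$ is a group, $h\in G_s$. Thus $O\subseteq UE\,sG_ss\,EU$, which is tame by Step 1.

*Step 4: $\Gamma_r$ is tame.*

Given (8), let $W_i$ be the span of the vectors $(\Lambda c)\alpha_{u_i}$ for $c\in\Gamma$. The vector $(\Lambda u_i)\alpha_{u_{i+1}}$ is a non-zero multiple of $\alpha_{u_i}$, so $W_i\subseteq W_{i+1}$. The indices thus split into at most $2^d$ intervals on which $W_i$ is constant.

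Let $[i,j]$ be such an interval, with $i<j$. The row $\beta_{u_{j-1}}$ does not vanish on $\alpha_{u_j}\in W_j=W_i$. So $\beta_{u_{j-1}}(\Lambda c)\alpha_{u_i}\ne0$ for some $c\in\Gamma$. This says that $u_i\cdots u_{j-1}$ is recurrent. Therefore
$$\Gamma_r\subseteq\bigl((Rec\cup\{I\})(U\cup\{I\})\bigr)^{2^d}\,\Gamma',$$
and $\Gamma_r$ is tame. ∎

### 6.3. Proof of Theorem 6.1

*Flattability.* Let the net act on the product space $\mathbb N_\omega^k\times M_d(\mathbb C)$ by $w(x,M)=(w(x),M\mu(w))$. We show that for every marking $x$ there is a bounded $L_x$ with
$$F^*(x,M)\subseteq\operatorname{cl}L_x(x,M)\qquad\text{for all }M.\tag{9}$$
Left multiplication by $M$ is continuous and commutes with the transitions, so it is enough to treat $M=I$. We use induction on the number of finite components of $x$.

The *history* of a run from $x$ lists its distinct markings in order of first visit. Call a history *short* if it has no strictly increasing subsequence of length $N(d)+1$. Short histories form a finitely branching tree, which has no infinite branch because $\mathbb N_\omega^k$ is a wpo. So there are finitely many.

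Let $Q$ consist of the markings in short histories and their immediate successors. All of them have the same $\omega$-components as $x$. For $y,y'\in Q$, let $R_{y,y'}$ be the regular language of words leading from $y$ to $y'$ within $Q$.

If a run from $x$ leaves $Q$, consider its shortest prefix whose history is not short. This prefix stays in $Q$ and passes through $N(d)+1$ strictly increasing markings. By Lemma 6.2, the word of the run factors as $uhv$, where
$$u\in R_{x,y},\qquad h\in R_{y,y'},\qquad y<y',\qquad\mu(h)\text{ is stable}.\tag{10}$$

By Proposition 6.3, choose bounded languages $B_y\subseteq R_{x,y}$ with $\overline{\mu(B_y)}=\overline{\mu(R_{x,y})}$. Their union accounts for the runs that stay in $Q$. This includes all runs if $x$ has no finite component.

Now fix $y<y'$ in $Q$. Let $\delta=y'-y$, with value $0$ on the $\omega$-components, and let $z=\operatorname{lub}_n(y+n\delta)$. The marking $z$ has fewer finite components than $x$, so $L_z$ exists. Choose a place $i$ with $\delta_i>0$, and let $e(w)$ be the total effect of $w$ on it. Apply Proposition 6.3 to the language $R_{y,y'}^+$ and the morphism
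$$\mu'(w)=\mu(w)\oplus\begin{pmatrix}1&e(w)\\0&1\end{pmatrix}.$$
We obtain a bounded $C\subseteq R_{y,y'}^+$. Let $C_n=\{w\in C\mid e(w)>n\delta_i\}$. Each word of $C_n$ leads from $y$ to some $y+j\delta$ with $j>n$.

Take $u,h,v$ as in (10). On $C\setminus C_n$, the value of $e$ lies in $\{\delta_i,\dots,n\delta_i\}$. This is a closed condition on matrices, and $\mu'(h^j)$ violates it for $j>n$. So $\mu'(h^j)\in\overline{\mu'(C_n)}$ for all $j>n$.

The matrix $\mu'(h)$ is stable. By (6) and projection, $\mu(h)\in\overline{\mu(C_n)}$ for every $n$. Hence $(z,\mu(h))\in\operatorname{cl}C(y,I)$.

Multiplying on the left by $\mu(u)$ and using (1), we get $(z,\mu(uh))\in\operatorname{cl}\,(B_yC)(x,I)$. By the induction hypothesis and (1) again,
$$(uhv)(x,I)\ \le\ v(z,\mu(uh))\ \in\ \operatorname{cl}\,(B_yCL_z)(x,I).$$
Let $L_x$ be the union of the finitely many languages $B_y$ and $B_yCL_z$. This proves (9).

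Return to a state $(x,V)$ of $S$. The state $w(x,V)$ lies in the open set (5) iff $w(x,I)$ lies in the open set
$${\uparrow}m\times\{M\mid P(vM)\ne0\text{ for some }v\in V\}.$$
So (9) gives $\operatorname{cl}L_x(x,V)=\operatorname{cl}F^*(x,V)$, and Lemma 5.1 applies.

*Effectiveness.* Gröbner bases decide inclusion between varieties, and compute closures of images and irreducible components (see [HOPW18, Section 3.3]). It remains to compute $\operatorname{Max}\operatorname{cl}g^*(x,V)$.

If $g$ is not fireable from $x$, or decreases a finite component of $x$, the orbit is finite and can be listed.

Otherwise the orbit consists of the states $(x+n\delta,\overline{VM^n})$, with $\delta\ge0$ and $M=\mu(g)$. Let $z=\operatorname{lub}_n(x+n\delta)$, and let $W$ be the Zariski closure of $\bigcup_{n\ge d}VM^n$. The matrices $M^n$ with $n\ge d$ are stable. By (6), discarding finitely many terms of this union does not change $W$. So the closure of the orbit is the downward closure of its first $d$ states together with the states $(z,W')$, where $W'$ ranges over the irreducible components of $W$ over $\mathbb Q$.

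The Zariski closure of a finitely generated group of rational matrices is computable [DJK05]. Split $M$ into an invertible and a nilpotent block, and apply this to the former. We obtain $\overline{\{M^n\mid n\ge d\}}$, and hence $W$. ∎

## 7. Conclusion and Perspectives

The equivalence between termination and flattability does not depend on a well-ordering. It holds whenever closed sets have finite descriptions and ♯-accelerations are computable. Nor is it peculiar to one procedure: among finitely sound generic algorithms, **Clover**$^\sharp$ halts on the largest possible class of systems. On complete WSTS, the same is true of the original procedure of Finkel and Goubault-Larrecq.

We have proved no complexity bounds. In particular, Section 6 uses compactness and gives no estimate of the size of the flattenings. We also do not know how Proposition 5.6 changes when the state space is fixed in advance, say to $\mathbb N_\omega^k$, since our finite imitations alter the space.
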